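# Light-Weight Clustering in the $k$-machine Model with Quantum Links: A Shortest-Path Threshold at Factor 3

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandyapadhyay, Inamdar, Pai and Pemmaraju gave $\tilde O(n/k)$-round constant-factor clustering algorithms in the $k$-machine model. Their matching lower bound requires every open facility to learn its clients. They asked whether $\tilde O(n/k^2)$ rounds suffice when each client only has to learn its facility.

We show that this is impossible for factors below 3, when each client pays its distance to the facility it is assigned. For fixed $\epsilon>0$ and $\log^9 n\le k\le\sqrt n$, a bounded-error $(3-\epsilon)$-approximation for facility location, $p$-median or multi-source shortest paths needs $\tilde\Omega(n/k^{7/4})$ rounds. The bound holds even with quantum links, provided there is no prior entanglement.

With quantum links, 3 is the exact threshold for multi-source shortest paths. For $k\le n^{1/8}$ we compute a $(3+\epsilon)$-approximation in $\tilde O(n/k^2)$ rounds, and constant-factor approximations for facility location and $p$-center in the same time. The classical question for factors 3 and above remains open.

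## 1 Introduction

When a graph is spread over $k$ machines that can all talk to each other, about $k^2$ messages can move in each round. One may therefore hope to cluster an $n$-vertex graph in about $n/k^2$ rounds. The algorithms of Bandyapadhyay et al. [BIPP] take $\tilde O(n/k)$ rounds, where $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors. They prove this optimal when the host of a facility must list all of its clients. Their main open question is what happens without that requirement.

This paper gives a lower bound that does not rely on the size of the output. It also gives a construction that shows where such a bound must stop.

### 1.1 Problem Definitions

The input is a connected undirected graph $G=(V,E)$ with shortest-path distance $d$. Edge weights and opening costs $f_v$ are non-negative integers bounded by $\mathrm{poly}(n)$. A solution consists of a set $F\subseteq V$ of open facilities and an assignment $\varphi:V\to F$.

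- **FacLoc** minimizes $\sum_{v\in F}f_v+\sum_v d(v,\varphi(v))$.
- **$p$Median** minimizes $\sum_v d(v,\varphi(v))$ subject to $|F|\le p$.
- **$p$Center** minimizes $\max_v d(v,\varphi(v))$ subject to $|F|\le p$.

The algorithms of [BIPP] access the metric through *multi-source shortest paths* (MSSP). Given $S\subseteq V$, an $\alpha$-approximation gives each $v$ a source $\varphi(v)\in S$ and a number $\tilde d$ with $d(v,\varphi(v))\le\tilde d\le\alpha\, d(v,S)$.

### 1.2 The $k$-machine Model and Input-Output Specification

In the $k$-machine model [KNPR], each vertex is hosted by an independent, uniformly random machine. The host knows the vertex's edges and the hosts of its neighbors. In each round, every machine may send $O(\log n)$ bits to every other machine. Local computation is free, and the machines share random bits.

With *quantum links*, the messages consist of $O(\log n)$ qubits. There is no prior entanglement. Classical algorithms are a special case.

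We always use the *light-weight output*: the host of $v$ learns whether $v\in F$, and it learns $\varphi(v)$. Success probabilities include the randomness of the partition, and "w.h.p." means with probability $1-1/\mathrm{poly}(n)$.

### 1.3 Our Results

**Theorem 1.** *Fix $\epsilon\in(0,1)$ and let $\log^9n\le k\le\sqrt n$. Suppose an algorithm, with classical or quantum links, computes a $(3-\epsilon)$-approximation to MSSP, FacLoc or $p$Median with light-weight output and success probability $2/3$. Then it takes*
$$\Omega\!\left(\frac{n}{k^{7/4}\log^3 n}\right)$$
*rounds. This holds for uniform opening costs, and for a constant $p$ depending on $\epsilon$.*

In particular, one cannot improve the facility location result of [BIPP] to a factor below 3 and to $\tilde O(n/k^2)$ rounds at the same time.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. With quantum links and light-weight output, each of the following can be computed w.h.p. in $\tilde O(n/k^2+n^{3/4})$ rounds: a $(3+\epsilon)$-approximation to MSSP, a $(15+\epsilon)$-approximation to FacLoc, and a $(10+\epsilon)$-approximation to $p$Center.*

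For $n^{\Omega(1)}\le k\le n^{1/8}$, the quantum complexity of MSSP thus drops by a polynomial factor exactly at approximation ratio 3. Theorem 2 is also a barrier. No argument that remains valid for quantum links can extend Theorem 1 to all constant factors for FacLoc.

For Theorem 1, we hide one useful edge at each client and add misleading edges at a rate $\delta$. The success probability must fall steeply as $\delta$ grows. We show that for a fast algorithm it is nevertheless close to a low-degree polynomial in $\delta$.

The difficulty is that every edge is known to two machines. We treat the relevant edges as a matrix, with some machines holding rows and others holding columns. We replace each row machine by a product of contractions. The groups of columns can then be analyzed separately and the resulting bounds multiplied.

### 1.4 Related Work

Connectivity and minimum spanning trees take $\tilde O(n/k^2)$ rounds under a relaxed output requirement [PRS]. Inamdar et al. [IPP] extend [BIPP] to outliers, again in $\tilde O(n/k)$ rounds. Konrad et al. [KPRR] prove an $\tilde\Omega(n/k^2)$ bound for maximal independent set by a two-party reduction. We know of no published bound above $n/k^2$ for light-weight constant-factor facility location.

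Splitting the machines into two halves cannot give Theorem 1, because $(1+\epsilon)$-approximate shortest paths need only $\tilde O(n)$ broadcast bits [BKKL]. The message-passing bounds of [PVZ, BEOPV] do not treat inputs in which both endpoints know every edge. Dufoulon et al. [DMP] study quantum shortest paths in a different, port-based model.

Our lower bound borrows the pointer structure of pattern matrices [She], the Cauchy–Schwarz step of [BNS], the use of Chebyshev growth in [KSW], and convex decompositions in the style of [Gow]. Completely bounded norms were connected to quantum algorithms in [ABP].

Our algorithm combines clustering by degree [DHZ], quantum search in adjacency arrays [DHHM], distributed quantum memory [B+] and random shifts [MPX]. It uses Clarkson's reweighting [Cla] as adapted to shortest paths by Assadi et al. [AHS].

## 2 Lower Bound Results

Logarithms are to base 2, and $n$ is sufficiently large. We use the constants
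$$\beta=\epsilon/12,\qquad \gamma=\epsilon/300,\qquad q=\lceil 2^{1+4/\gamma}\rceil,$$
and the parameters
$$K=\Big\lfloor \frac{\sqrt k}{\log^2n}\Big\rfloor,\quad \sigma=\lceil K\log^3n\rceil,\quad \Delta=\Big\lfloor\frac{\gamma K}{q+1}\Big\rfloor,\quad N=\Big\lfloor\frac{\beta n}{q+1}\Big\rfloor .$$
Note that $K\to\infty$ and $K\sigma=o(k)$.

### 2.1 The Lower Bound Graphs

There are $q$ *hubs* $o_1,\dots,o_q$ and $(q+1)N$ *ports*. All other vertices are *terminals*.

Color the ports uniformly at random so that each color $0,\dots,q$ is used $N$ times. A port of color $\kappa\ge1$ is joined to $o_\kappa$ with weight 0. A port of color 0 is joined to $o_1$ with weight 2.

Each terminal $u$ independently draws a uniform *home* $h_u\in[q]$. It is *easy* with probability $\beta$ and *hard* otherwise. It has $\Delta$ *pointers*, of which a uniformly random one is *planted*. Each pointer has a target color.

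- The planted pointer has target color $h_u$.
- Every other pointer $\ell$ draws a uniform $\kappa_\ell\in[q]$ and a fair coin in $\{0,1\}$. Let $s_\ell$ indicate that $u$ is easy and $h_u=\kappa_\ell$. Let $a_\ell$ be $s_\ell$ times the coin. The target color is $\kappa_\ell$ if $a_\ell=1$, and 0 otherwise.

Each pointer becomes an edge of weight 1 to an independent uniform port of its target color. Parallel edges are merged. The graph is connected w.h.p.

**Lemma 1.** *After $O(1)$ extra rounds, an algorithm as in Theorem 1 lets the host of each terminal guess its home, so that in expectation at least $\epsilon n/10$ hard terminals are guessed correctly.*

*Proof.* For MSSP, take the hubs as sources. Terminal $u$ is at distance 1 from $o_{h_u}$ and at distance at least 3 from every other hub. So a correct output reveals every home.

For $p$Median take $p=q$, and for FacLoc let every opening cost be $\lfloor N/2\rfloor$. Opening the hubs costs at most $n$. A correct output therefore costs at most $(3-\epsilon)n$ and opens $O(1)$ facilities.

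Label a hub by its index, a port by its color, and a terminal by the largest color adjacent to it. The machines announce the open facilities and their labels in $O(1)$ rounds, giving up if there are too many. Each terminal guesses the label of its facility.

Suppose that $d(u,\varphi(u))<3$ and the guess is wrong. Then $\varphi(u)$ is a color-0 neighbor of $u$, or it shares such a neighbor with $u$. Ports have degree $O(\Delta+\log n)$ w.h.p., so this affects $o(n)$ terminals.

There are at least $(1-2\beta-o(1))n$ hard terminals w.h.p., and at most $(1-\epsilon/3)n$ of them pay 3 or more. So with probability $2/3-o(1)$, at least $(\epsilon/6-o(1))n$ are guessed correctly. ∎

Let $T$ be the number of rounds of this guessing algorithm. We stop it after $T$ rounds on every input.

### 2.2 Adding Misleading Edges

We now generate the same distribution in a way that is adapted to the partition.

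1. Draw the partition and the coloring. Choose $K$ disjoint *groups* of $r=\lfloor k/(2K)\rfloor$ machines uniformly at random. Call the other machines *rows*.
2. W.h.p. every machine hosts at most $2n/k$ vertices, and every group hosts $(1\pm\gamma)Nr/k$ ports of each color. In that case, mark $N'$ uniformly random ports of each color in each group as *usable*, where $N'$ is the largest multiple of $\sigma$ not exceeding $(1-\gamma)Nr/k$. Otherwise no port is usable.
3. For each machine independently, arrange all ports into a list of $N$ *tuples*, each containing one port of every color. The usable ports of each group form $N'$ uniformly random tuples, divided into *blocks* of $\sigma$ tuples. The remaining ports form tuples in order of ID, and each of these tuples is its own block.
4. Each pointer picks a uniform tuple from the list of its terminal's host. It ends at the port of its target color in that tuple.

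Given steps 1–3, the endpoints are still independent and uniform in their color classes. So the graph has the law of Section 2.1, independently of the partition and the groups.

A pointer of $u$ is *eligible* if all of the following hold:

- $u$ is hosted by a row that hosts no hub;
- the pointer's tuple is usable, say in group $b$;
- no other pointer from the same machine picks the same block;
- no other pointer of $u$ picks a tuple containing a port hosted in group $b$.

Eligibility depends on the chosen blocks, but not on the tuples chosen inside them. A pointer is *active* if it is eligible and not planted.

For $\delta\in[0,1]$, each active pointer independently, with probability $\delta$, replaces $a_\ell$ by a fresh bit of mean $\beta/(2q)$. Its target color changes accordingly. We assume nothing about the correctness of the algorithm when $\delta>0$.

A terminal is *counted* if it is hard, its planted pointer is eligible, and it has at least $\gamma\Delta$ eligible pointers. Let $P(\delta)$ be the probability that at least $\gamma n$ counted terminals are guessed correctly. Put
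$$\delta_1=\frac{2q^2}{\beta\gamma\Delta}=O(1/K).$$

**Lemma 2.** *We have $P(0)\ge2\gamma$, and $P(\delta)\le2^{-n}$ for $\delta_1\le\delta\le1$.*

*Proof.* Let $\delta=0$. Call $u$ *split* if it is hosted by a row and its planted pointer ends in a group. In expectation, only $o(n)$ terminals share a host with their planted endpoint. Given the graph, the partition and the guesses, each of the other terminals is split with probability $1/4-o(1)$. So in expectation at least $(\epsilon/40-o(1))n$ hard terminals are split and guessed correctly.

We bound the probability that a given terminal is hard and split but not counted:

- its host has a hub, or the event in step 2 fails: $o(1)$;
- the planted tuple is not usable: $\gamma+K\sigma/N=\gamma+o(1)$;
- another pointer from its machine picks that block: $(2n/k)\Delta\sigma/N=o(1)$;
- another of its pointers meets that group: $\Delta(q+1)/K\le\gamma$;
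- the planted pointer is one of fewer than $\gamma\Delta$ eligible pointers: $\gamma$.

Since $\epsilon/40=7.5\gamma$, at least $3\gamma n$ counted terminals are guessed correctly in expectation. Hence $P(0)\ge2\gamma$.

Now let $\delta\ge\delta_1$. Condition on steps 1–3, on all chosen tuples, on the set of counted terminals, and on the edges of the other terminals. The counted terminals remain independent.

Consider one with $m\ge\gamma\Delta$ eligible pointers. The number of its pointers with nonzero target color is $X=1+\mathrm{Bin}(m-1,\delta\beta/(2q))$. Thus $\mathbb E[1/X]\le 2q/(m\delta\beta)\le1/q$. These $X$ colors are independent and uniform. Given all target colors, each of these $X$ pointers is equally likely to be the planted one.

If color $\kappa$ appears $X_\kappa$ times, the best guess succeeds with probability
$$\mathbb E\max_\kappa \frac{X_\kappa}{X}\le\Big(\mathbb E\sum_\kappa \frac{X_\kappa^2}{X^2}\Big)^{1/2}\le\Big(\frac1q+\mathbb E\frac1X\Big)^{1/2}\le\sqrt{2/q}.$$
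The posterior law of the homes is a product. A union bound over sets of counted terminals therefore gives $P(\delta)\le2^n(2/q)^{\gamma n/2}\le2^{-n}$. ∎

### 2.3 From Degree to Rounds

Let $\omega_0$ consist of steps 1–3, the shared random bits, the choice of planted pointers, all $\kappa_\ell$, the blocks of all pointers, and the tuples of the inactive pointers. Let $z_u$ consist of the home of $u$, whether $u$ is easy, and the coins of its inactive pointers.

Put $\omega=(\omega_0,z)$, and let $P_\omega(\delta)$ be $P(\delta)$ conditioned on $\omega$. The next lemma is proved in Section 4.

**Lemma 3.** *With probability $1-o(1)$ over $\omega$, the function $P_\omega$ is within $2^{-n}$, on all of $[0,1]$, of a polynomial of degree*
$$D=O\big((Tk^2\log n+n+nK/\sqrt\sigma)\log n\big).$$

*Proof of Theorem 1.* Average the polynomials of Lemma 3 over $\omega$, using 0 for the exceptional $\omega$. By Lemma 2, the result $Q$ satisfies $Q(0)\ge\gamma$ and $|Q|\le2^{1-n}$ on $[\delta_1,1]$. The extremal property of Chebyshev polynomials gives
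$$\gamma\le2^{1-n}\left(\frac{1+\sqrt{\delta_1}}{1-\sqrt{\delta_1}}\right)^{D}.$$
So $D=\Omega(n\sqrt K)$. Both $n\log n$ and $nK\log n/\sqrt\sigma$ are $o(n\sqrt K)$. Hence $Tk^2\log^2n=\Omega(nk^{1/4}/\log n)$. ∎

## 3 Technical Preliminaries

Functions are complex-valued, and expectations are uniform unless stated otherwise. A *contraction* is a linear map between Hilbert spaces with operator norm $\|\cdot\|$ at most 1.

A *program* on a finite set $J=J_1\times\dots\times J_K$ is a function
$$\phi(j)=V_1(j_1)V_2(j_2)\cdots V_K(j_K),$$
where the factors are contractions, the first is a row vector, and the last is a column vector. Its *width* is the largest intermediate dimension.

Programs are closed under conjugation and under multiplication by scalars of modulus at most 1. Taking direct sums shows that they are also closed under convex combinations, with the widths adding. Define the norm
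$$\|F\|_*=\sup_\phi|\mathbb E\,F\phi|.$$
This is the completely bounded norm of the multilinear form with coefficients $F/|J|$.

**Theorem 3 (Christensen–Sinclair [CS]).** *If $\|F\|_*\le1$, then*
$$F(j)/|J|=U_0\Pi_{1,j_1}U_1\cdots\Pi_{K,j_K}U_K,$$
*where the $U_b$ are contractions and, for each $b$, the $\Pi_{b,j}$ with $j\in J_b$ are pairwise orthogonal projections.*

**Lemma 4.** *Let each $F_i$ be a function of its own variables $(j_{i1},\dots,j_{iK})$. Let $\phi$ be a program whose $b$-th variable is $(j_{ib})_i$. Then $|\mathbb E\,\phi\prod_iF_i|\le\prod_i\|F_i\|_*$.*

*Proof.* Scale so that $\|F_1\|_*=1$, and apply Theorem 3. The map $V_b'=\sum_{j_{1b}}\Pi_{b,j_{1b}}\otimes V_b$ is block diagonal, so it is a contraction. Averaging $F_1\phi$ over the variables of $F_1$ gives
$$(U_0\otimes I)V_1'(U_1\otimes I)\cdots V_K'(U_K\otimes I).$$
This is a program in the remaining variables. Continue by induction. ∎

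Now let $\Lambda$ be an index set divided into $K$ parts. We consider functions of $x=(j_\ell,g_\ell)_{\ell\in\Lambda}$, where $j_\ell\in[\sigma]$ and $g_\ell\in\{0,1\}$.

A *selector* is a table $\theta\in\{0,1\}^{\Lambda\times[\sigma]}$. Let $F_\theta(j)$ be the value of $F$ at $g_\ell=\theta_{\ell,j_\ell}$, and put $\|F\|_\#=\mathbb E_\theta\|F_\theta\|_*$. This is a norm, and $\|F\|_\#\le\|F\|_2$.

Given a program $\phi_\theta$ for every selector, the corresponding *mixed program* is
$$\Phi(x)=\mathbb E_\theta\Big[\phi_\theta(j)\prod_\ell 2\cdot\mathbf 1[\theta_{\ell,j_\ell}=g_\ell]\Big].\tag{1}$$
Its width is the largest width of any $\phi_\theta$. Since $\mathbb E\,F\Phi=\mathbb E_\theta\mathbb E_jF_\theta\phi_\theta$, we have $\|F\|_\#=\sup_\Phi|\mathbb E\,F\Phi|$.

**Lemma 5.** *Let $|A|\le1$ and $2^c\ge8K^2$. Then $A=\sum_{\tau\ge1}A_\tau$, where $\|A_\tau\|_\#\le2\cdot2^{-(\tau-1)c}$ and $A_\tau$ is $2^{\tau c+1}$ times a mixed program of width at most $2^{5\tau c}$.*

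*Proof.* We first show that every program is within $K/\sqrt w$, in $L_2$, of a program of width $w$. Cut it at one position and write it as $\langle v_y,v'_{y'}\rangle$, where $y$ and $y'$ are independent. The operator $\mathbb E\,v'_{y'}(v'_{y'})^*$ has trace at most 1. Insert the projection onto its eigenvalues that are at least $1/w$. This projection has rank at most $w$, and it changes the program by at most $1/\sqrt w$ in $L_2$. Repeat at every position. Since (1) is a conditional expectation, the same bound holds for mixed programs.

Let $L=2^{\tau c}$. Let $A'$ be the $L_2$-nearest point to $A$ in the closure of the convex set of functions $L\Phi$. Optimality gives
$$L\|A-A'\|_\#\le\mathrm{Re}\langle A-A',A'\rangle\le\|A'\|_2(1-\|A'\|_2)\le1/4.$$
By the first paragraph, there is a function $A^{(\tau)}=L\Phi$, with $\Phi$ of width $4K^2L^4$, such that $\|A-A^{(\tau)}\|_\#\le1/L$. Put $A^{(0)}=0$ and $A_\tau=A^{(\tau)}-A^{(\tau-1)}$. ∎

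We use two more known inequalities. Here $\|\cdot\|_{S_p}$ is the Schatten norm.

**Noncommutative Khintchine [LP, Buc].** For even $p$, matrices $Y_m$ and independent uniform signs $\zeta_m$, there is an absolute constant $C$ with
$$\mathbb E\Big\|\sum\zeta_mY_m\Big\|_{S_p}^p\le(C\sqrt p)^p\max\Big\{\mathrm{tr}\Big(\sum Y_m^*Y_m\Big)^{p/2},\ \mathrm{tr}\Big(\sum Y_mY_m^*\Big)^{p/2}\Big\}.$$

**Finner [Fin].** Let $\Xi_i\ge0$ be functions of independent variables, where each variable affects at most $p$ of the functions. Then $\mathbb E\prod_i\Xi_i\le\prod_i(\mathbb E\,\Xi_i^p)^{1/p}$.

For a table of signs $\zeta\in\{\pm1\}^{\Lambda\times[\sigma]}$, define
$$\bar\zeta_\ell=\frac1\sigma\sum_j\zeta_{\ell j},\qquad\lambda_\ell=1+|\bar\zeta_\ell|,\qquad\xi_\ell(j)=\frac{\zeta_{\ell j}-\bar\zeta_\ell}{\lambda_\ell}.\tag{2}$$
Then $\xi_\ell$ has mean zero, $|\xi_\ell|\le1$, and $1\pm\zeta_{\ell j}\le\lambda_\ell(1\pm\xi_\ell(j))$.

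**Lemma 6.** *For $j\in[\sigma]^\Lambda$, let $W(j)$ be a contraction with at most $w$ rows and columns. Put*
$$M^{(e)}=\sum_{I\subseteq\Lambda,\,|I|=e}\mathbb E_j\Big[W(j)\prod_{\ell\in I}\xi_\ell(j_\ell)\Big].$$
*For uniform $\zeta$ and even $p$, we have $(\mathbb E_\zeta\|M^{(e)}\|^p)^{1/p}\le w^{1/p}(3C\sqrt{p/\sigma})^e$.*

*Proof.* The case $e=0$ is clear. For $e\ge1$ we bound the Schatten norm.

Condition on each row $\zeta_\ell$ up to a global sign. The $p$-th moment is then convex and even in each multiplier $1/\lambda_\ell$. We may therefore raise these multipliers to 1.

Next, divide $\Lambda$ at random into $e$ classes. A given set $I$ meets all classes with probability $e!/e^e\ge3^{-e}$. At the cost of a factor $3^e$, it suffices to bound $\mathbb E_j[W X_1\cdots X_e]$ for a fixed division, where
$$X_h=\sum_{\ell\text{ in class }h}\ \sum_{m\in[\sigma]}\zeta_{\ell m}\chi_{\ell m},\qquad\chi_{\ell m}(j)=\mathbf 1[j_\ell=m]-\frac1\sigma .$$

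The Gram matrix of the functions $\chi_{\ell m}$ has norm at most $1/\sigma$. So for any matrix-valued $Y$, the coefficients $Y_{\ell m}=\mathbb E[\chi_{\ell m}Y]$ satisfy $\sum Y_{\ell m}^*Y_{\ell m}\preceq\mathbb E[Y^*Y]/\sigma$. The same holds for the adjoints. If $Y$ does not depend on the signs of class $h$, then Khintchine's inequality and convexity give
$$\mathbb E_\zeta\|\mathbb E_j[X_hY]\|_{S_p}^p\le(C\sqrt{p/\sigma})^p\,\mathbb E_j\|Y\|_{S_p}^p,$$
where only the variables and signs of class $h$ are averaged. Apply this to each class in turn, and finish with $\|W\|_{S_p}^p\le w$. ∎

## 4 Fast Algorithms Have Low Degree

We now prove Lemma 3. If the event in step 2 fails, then $P_\omega=0$. So we assume that it holds.

### 4.1 Expanding the Algorithm

Let $\Lambda_i$ be the set of active pointers from row $i$. Let $\Lambda^b$ be the set of active pointers into group $b$. We use subscripts and superscripts in the same way for vectors indexed by pointers.

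Consider an active pointer $\ell$. In the $j$-th tuple of its block, number the ports of colors $0$ and $\kappa_\ell$ by 0 and 1, in order of ID. Let $t_{\ell j}$ be the number of the color-0 port. The endpoint of $\ell$ is described by
$$x_\ell=(j_\ell,g_\ell),\qquad g_\ell=a_\ell\oplus t_{\ell,j_\ell}.$$
Given $\omega$, all $j_\ell$ and $a_\ell$ are independent, and each $j_\ell$ is uniform. The construction has two properties.

**(A) A row does not know its table.** Condition on the partition, the groups, the sets $\Lambda^b$, all $\kappa_\ell$, the shared random bits, and the map from $(z,x_i)$ to the input of row $i$. Then $t_i$ is uniform.

To see this, exchange the two ports that define $t_{\ell j}$, both in the coloring and in every machine's list. They are usable ports of the same group, so this is a measure-preserving involution. It flips exactly one bit of $t_i$. It preserves the conditioning, because row $i$ hosts no hub and no other pointer of that row uses this block.

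**(B) A group does not know the bits $s_\ell$.** Let $\omega_b$ consist of $\omega_0$ and the values $z_u$ of all terminals with no pointer in $\Lambda^b$. By the last eligibility condition, $\omega_b$ and $x^b$ determine the inputs of group $b$. The pointers in $\Lambda^b$ belong to distinct terminals. So $|\Lambda^b|\le n$, and given $\omega_b$ their bits $s_\ell$ are independent with mean $\beta/q$.

We use the standard Yao–Kremer expansion [Kre]. Purify the local operations and write every message in the computational basis. The final state is then $\sum_\mu\bigotimes_i|\phi_i(\mu_i)\rangle$, where $\mu_i$ lists the messages sent or received by machine $i$. Each vector has norm at most 1 and depends only on $\mu_i$ and that machine's input.

Let $\pi_i$ consist of two such lists together with the guesses of machine $i$. It fits in $c=\Theta(Tk\log n+n/k)$ bits, and we take $c\ge k\log n+n/k$. Expanding the probability of each successful output gives
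$$P_\omega(\delta)=\sum_{\pi}\mathbb E_{x}\prod_{\text{rows }i}A_{i,\pi_i}(x_i)\prod_{b=1}^KB_b(x^b).\tag{3}$$
The sum is over a set of at most $2^{kc}$ indices determined by $\omega$. All factors have modulus at most 1. The function $B_b$ is determined by $\omega_b$ and the $rc$ index bits of group $b$.

We also need Chebyshev coefficients. Let $\mathcal T_d$ be the degree-$d$ Chebyshev polynomial rescaled to $[0,1]$, and let $\mathcal D$ be the set of zeros of $\mathcal T_{n+1}$. A scalar or matrix polynomial $G$ of degree at most $n$ equals $\sum_{d=0}^n\hat G(d)\mathcal T_d$, where
$$\hat G(d)=\sum_{\delta\in\mathcal D}\psi_d(\delta)G(\delta),\qquad|\psi_d(\delta)|\le\frac2{n+1}.\tag{4}$$
The weights $\psi_d$ are real, and $\hat G(d)=0$ if $\deg G<d$.

### 4.2 Replacing Rows by Programs

Decompose each $A_{i,\pi_i}$ by Lemma 5, using a rule that depends only on that function. This splits (3) into terms indexed by $\pi$ and by a vector of levels $\tau=(\tau_i)$.

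Fixing $a$ restricts row $i$ to the selector $a_i\oplus t_i$. By Lemma 4, a term is at most $\prod_i\nu_i(\delta)$ in modulus, where
$$\nu_i(\delta)=\mathbb E_{a_i}\big\|(A_{i,\pi_i,\tau_i})_{a_i\oplus t_i}\big\|_*$$
and $a_i$ has its law at parameter $\delta$.

Each $\nu_i$ is a polynomial of degree at most $n$. By (A), (4) and Lemma 5,
$$\mathbb E_\omega\sup_\delta\nu_i\le4(n+1)2^{-(\tau_i-1)c}.$$
So with probability $1-o(1)$, we have $\sup_\delta\nu_i\le2^{(3-\tau_i/2)c}$ for all $i,\pi_i,\tau_i$. The terms with $\sum\tau_i>24k$ then total at most $2^{kc}2^{3kc}2^{-6kc}=2^{-2kc}$. We discard them.

At most $2^{2kc}$ terms remain. Each is a coefficient of size at most $2^{25kc}$ times
$$Z(\delta)=\mathbb E_x\prod_i\Phi_i\prod_bB_b.$$
Here the $\Phi_i$ are mixed programs, with width bounds $w_i=2^{5\tau_ic}$ whose product is at most $2^{120kc}$.

Expand the $\Phi_i$ by (1), with independent selectors $\theta_i$ and matrices $V_{ib}^{\theta_i}$. Put $\zeta_{\ell j}=(-1)^{\theta_{\ell j}+t_{\ell j}}$. The weight of pointer $\ell$ in (1) is $1+(-1)^{a_\ell}\zeta_{\ell,j_\ell}$. With the notation of (2), let
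$$\lambda^b=\prod_{\ell\in\Lambda^b}\lambda_\ell,\qquad\rho_a(j)=\prod_{\ell\in\Lambda^b}\big(1+(-1)^{a_\ell}\xi_\ell(j_\ell)\big).$$
Then $\rho_a$ is a probability density, and the product of the weights in group $b$ is at most $\lambda^b\rho_a$. Absorb the ratio of these two quantities into $B_b$, obtaining $B'_b$ with $|B_b'|\le1$. We get
$$Z(\delta)=\mathbb E_\theta\prod_{b=1}^K\lambda^bG_b(\delta),\qquad G_b(\delta)=\mathbb E_{a^b,j^b}\Big[\rho_a(j)B_b'(a,j)\bigotimes_iV^{\theta_i}_{ib}(j_{ib})\Big].\tag{5}$$

Each $G_b$ is a matrix polynomial of degree at most $n$, and it is a contraction for $\delta\in[0,1]$. The quantities $\lambda^b$, $\rho_a$ and $B'_b$ depend on $\theta$ only through $\theta^b$. The matrices may also depend on the rest of $\theta$, which we denote by $\theta^{-b}$. Define
$$\mathcal N_{b,d}=\big(\mathbb E_{\theta^{-b}}\|\hat G_b(d)\|^{2K}\big)^{1/(2K)}\le2.$$

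### 4.3 One Group at a Time

**Lemma 7.** *With probability $1-o(1)$ over $\omega$, every remaining term satisfies, for all $b$ and $d$,*
$$\mathbb E_{\theta^b}\,\mathcal N_{b,d}\le2^{O(kc/K)-d/(4\log(n+1))}.$$*Proof.* Fix $b$, $d$, $\omega_b$, $\theta^b$ and the index bits of group $b$. This fixes $B_b'$. Below, $z$ is drawn conditionally on $\omega_b$, and the vectors $s,a,j$ are indexed by $\Lambda^b$.

For each $z$, choose the row indices and the levels, with $\sum\tau_i\le24k$, that maximize $\mathcal N_{b,d}$. Call the maximum $\mathcal N^*(z)$. By duality,
$$\mathcal N^*(z)=\mathbb E_{\theta^{-b}}\big[y\,\langle v,\hat G_b(d)v'\rangle\big]$$
for unit vectors $v,v'$ and a weight $y\ge0$, all depending on $(z,\theta^{-b})$. The weight has norm 1 in the dual of $L_{2K}(\theta^{-b})$. Put
$$f_z(j)=\mathbb E_{\theta^{-b}}\Big[y\,\Big\langle v,\bigotimes_iV_{ib}^{\theta_i}(j_{ib})\,v'\Big\rangle\Big],\qquad\text{so that }|f_z|\le1.$$

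**The kernel.** For every $\delta$, the bits $a_\ell$ are marginally independent with mean $\beta/(2q)$. From now on, $\mathbb E_a$ refers to this marginal law. Relative to it, the density of $a$ given $s$ is
$$L_\delta(s,a)=\prod_\ell\big(1+(1-\delta)\varrho\,\hat s_\ell\hat a_\ell\big).$$
Here $\hat s_\ell$ and $\hat a_\ell$ are the bits normalized to mean 0 and variance 1. Their correlation $\varrho$ at $\delta=0$ satisfies $\varrho^2=(1-\beta/q)/(2-\beta/q)\le1/2$.

Let $\Psi=\sum_{\delta\in\mathcal D}\psi_d(\delta)L_\delta$. On expanding the product, all terms with fewer than $d$ pointers vanish. Hence $\Psi$, as an operator from $L_2(s)$ to $L_2(a)$, has squared norm at most $4\cdot2^{-d}$.

Put $R(a,j)=\mathbb E_z\Psi(s,a)f_z(j)$. Cauchy–Schwarz removes the group's function:
$$\big(\mathbb E_z\mathcal N^*\big)^2=\big|\mathbb E_{a,j}\,\rho_aB_b'R\big|^2\le\mathbb E_{a,j}\,\rho_a(j)|R(a,j)|^2.\tag{6}$$
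Expand $\rho_a$ as a sum over sets of pointers, and let $e=\lfloor d/(2\log(n+1))\rfloor$.

**Small sets.** There are at most $(n+1)^e$ sets of size at most $e$. Each contributes at most $\mathbb E_{a,j}|R|^2\le4\cdot2^{-d}$ to (6). Their total is at most $4\cdot2^{-d/2}$.

**Large sets.** Expand $|R|^2$ using two copies $z,\tilde z$ and two nodes $\delta,\tilde\delta$. The weight $L_\delta(s,a)L_{\tilde\delta}(\tilde s,a)$ defines a probability law on $(a,z,\tilde z)$ that is a product over terminals. Write $\mathbb E'$ for expectation under this law, with $\theta^b$ uniform.

For row $i$, let $M_i^{(m)}$ be the matrix of Lemma 6 for the signs $(-1)^{a_\ell}\zeta_{\ell j}$ and for
$$W=V_{ib}^{\theta_i}\otimes\overline{\tilde V_{ib}^{\tilde\theta_i}}.$$
The two factors come from $z$ and $\tilde z$. The selectors $\theta$ and $\tilde\theta$ agree on $\Lambda^b$ and are independent elsewhere. Define
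$$\Xi_i=\max\ (w_i\tilde w_i)^{-1/(2K)}\sum_{m\ge0}2^m\Big(\mathbb E_{\theta^{-b},\tilde\theta^{-b}}\|M_i^{(m)}\|^{2K}\Big)^{1/(2K)}.$$
The maximum is over the at most $(24k\,2^c)^2$ choices of index and level for the two copies of row $i$.

Group the large sets by the numbers $m_i$ of pointers they contain from each row, so that $\sum m_i>e$. Each such class contributes a matrix coefficient of $\bigotimes_iM_i^{(m_i)}$, averaged with the weights $y\tilde y$. Apply Hölder's inequality to these weights, and use the independence of the selectors of different rows. Averaged over $\theta^b$, the large sets contribute at most
$$4\cdot2^{-e}\,2^{120kc/K}\max_{\delta,\tilde\delta\in\mathcal D}\mathbb E'\Big[\prod_i\Xi_i\ \Big|\ \omega_b\Big].\tag{7}$$

Now let $\omega_b$ be random as well. By (A), the signs defining $M_i^{(m)}$ are uniform and independent of $W$. Since $K/\sigma=o(1)$, Lemma 6 shows that each expression inside the maximum defining $\Xi_i$ has $L_{2K}$ norm at most 2. Therefore
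$$\mathbb E'\,\Xi_i^{2K}\le(24k\,2^c)^2\,2^{2K}\le2^{3c}.$$
By Markov's inequality, with probability $1-o(1/K)$ over $\omega_b$ we have $\mathbb E'[\Xi_i^{2K}\mid\omega_b]\le2^{4c}$ for all $i,\delta,\tilde\delta$.

Fix such an $\omega_b$. The remaining independent variables are $(a_\ell,z_u,\tilde z_u,\theta_\ell)$, one for each $\ell\in\Lambda^b$ with terminal $u$. Such a variable affects only the host of $u$ and the rows that host a port in one of $u$'s tuples. These are at most $1+(q+1)\Delta\le2K$ rows. Finner's inequality bounds the conditional expectation in (7) by $2^{2kc/K}$.

Thus (6) gives $\mathbb E_{\theta^b,z}\,\mathcal N^*\le2^{O(kc/K)-e/2}$. Sum this over the $2^{rc}\le2^{kc/K}$ values of the group's index bits. Markov's inequality with a factor $n^3$, and a union bound over $b$ and $d$, complete the proof. ∎

### 4.4 Putting It All Together

*Proof of Lemma 3.* Expand each $G_b$ in (5) into Chebyshev polynomials. Consider the coefficient of $\prod_b\mathcal T_{d_b}$. Write $X_b=\|\hat G_b(d_b)\|$ and $\mathcal N_b=\mathcal N_{b,d_b}$. The coefficient has modulus at most
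$$\mathbb E_\theta\prod_b\lambda^bX_b\le\Big(\mathbb E_\theta\prod_b(\lambda^b\mathcal N_b)^2\Big)^{1/2}\Big(\mathbb E_\theta\prod_b(X_b/\mathcal N_b)^2\Big)^{1/2},$$
where $0/0=0$.

The second factor is at most 1, by Hölder's inequality with $K$ equal exponents. The first factor splits over $b$, because the $\theta^b$ are independent. Since $\mathcal N_b\le2$, it is at most
$$\prod_b\big(\mathbb E(\lambda^b)^4\big)^{1/4}\big(8\,\mathbb E\,\mathcal N_b\big)^{1/4}.$$
We have $\mathbb E\lambda_\ell^4\le1+15\,\mathbb E|\bar\zeta_\ell|\le1+15/\sqrt\sigma$. By Lemma 7, the coefficient is therefore at most
$$2^{O(kc+nK/\sqrt\sigma)-\sum_bd_b/(16\log(n+1))}.$$

There are at most $(n+1)^K\le2^{kc}$ vectors $(d_b)$. In every remaining term of (3), delete those with $\sum d_b>D$, where $D$ is a sufficiently large constant times $(kc+nK/\sqrt\sigma)\log n$. The total error, including that of Section 4.2, is at most $2^{-kc}\le2^{-n}$. The real part of what remains is the required polynomial. ∎

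## 5 Quantum Shortest Paths and Clustering in $\tilde O(n/k^2+n^{3/4})$ Rounds

This section uses fresh notation. Call a procedure *fast* if it takes $\tilde O(n/k^2+n^{3/4})$ rounds and succeeds w.h.p.

We may assume that weights are positive. Multiply all weights and opening costs by $n^3$, and replace zero weights by 1. At the end, divide distance estimates by $n^3$ and round down. The original values are integers, so this changes approximation factors by $o(1)$. We also round weights up to the form $\lfloor(1+\epsilon)^i\rfloor$. This loses a factor $1+\epsilon$ and leaves $O(\log n)$ distinct weights.

### 5.1 Simulating Shared Memory

A PRAM computation with work $\mathcal W$ and depth $\mathcal L$ can be simulated w.h.p. in $\tilde O(\mathcal W/k^2+\mathcal L)$ rounds. Make its memory accesses exclusive, at polylogarithmic cost, and place every processor and cell on an independent random machine. In a step with $P$ processors, each link then carries $O(P/k^2+\log n)$ messages w.h.p.

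The same bound holds when $P$ processors contact the hosts of $P$ distinct vertices, if those vertices were chosen independently of the partition and the placement. In everything below, the correct result of each subroutine is independent of both.

We use the following result [CF, RHMGZ]. Exact single-source distances in a directed graph with $m$ arcs and polynomially bounded non-negative integer weights can be computed w.h.p. with work $\tilde O(m)$ and depth $m^{1/2+o(1)}$. So exact MSSP on an explicitly stored graph with $\tilde O(n)$ arcs is fast.

### 5.2 Searching the Edges of a Star

For each weight $W$ and each power of two $\Delta\le n$, consider the vertices that have between $\Delta$ and $2\Delta-1$ edges of weight $W$. Sample every vertex with probability $\min\{1,\Theta(\log n/\Delta)\}$, using shared randomness. W.h.p. each vertex under consideration has a sampled neighbor across a weight-$W$ edge. It picks one as its *center*.

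Split the vertices with the same center into *stars* of at most $\Delta$ members. This is fast, and it gives $O(n\log n/\Delta)$ disjoint stars of type $(W,\Delta)$.

Write $\Gamma_W(v)$ for the weight-$W$ star of $v$. Let $E_\Gamma$ be the set of pairs $(u,v)$ such that $v\in\Gamma$ and $uv$ has the weight of the star. Then $|E_\Gamma|\le2\Delta^2$.

**Lemma 8.** *Suppose that every vertex and star has a label of polylogarithmic length, independent of the partition and the placement. Let $F$ be a publicly known function, also independent of both. Then there is a fast quantum procedure that finds, for every $\Gamma$, the pair $(u,v)\in E_\Gamma$ minimizing $F(\mathrm{label}(\Gamma),\mathrm{label}(u),u,v)$, with ties broken by ID.*

*Proof.* The minimum of $m$ items can be found w.h.p. with $\tilde O(\sqrt m)$ quantum queries [DH]. We treat each type $(W,\Delta)$ separately.

**Case 1: $\Delta\le n^{3/4}$.** Give each star a processor, and run the searches in parallel. A query names a member and an edge index. To answer it, look up the member $v$, ask its host for the neighbor $u$, and look up the label of $u$.

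The stars are disjoint. So any fixed vector of classical queries is answered in $\tilde O(n/(\Delta k^2)+1)$ rounds, except with probability $n^{-C}$ over the partition and placement. Here $C$ is as large a constant as we wish.

Truncate this routine at its round bound, run it reversibly, copy the answers, and run it backwards. This implements the ideal queries on every basis state on which the routine succeeds. The states of the ideal searches do not depend on the partition or the placement. On each such state, the expected squared error of one step is therefore at most $4n^{-C}$. Adding the norm errors over all steps gives a polynomially small total error.

There are $\tilde O(\Delta)$ steps, for a total of $\tilde O(n/k^2+\Delta)$ rounds.

**Case 2: $\Delta>n^{3/4}$.** There are $\tilde O(n^{1/4})$ stars. Broadcast their labels and process them one at a time.

Each machine searches over the at most $n$ neighbors $u$ of the members that it hosts. Given the label of $u$, it can minimize over those members locally. It queries this label coherently by sending $u$ to its host and a dummy message on every other link, and afterwards undoing the exchange. Finally, the $k$ results are compared. This takes $\tilde O(\sqrt n)$ rounds per star. ∎

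**Lemma 9.** *There is a fast quantum procedure that finds a subgraph $H$ with $\tilde O(n)$ edges and $d_H\le O(\log n)\,d$.*

*Proof.* Put the edges from members to their centers into $H$. Fix a weight $W$, and consider only the vertices that have an edge of this weight. Write $u\Rightarrow v$ if $u$ has a weight-$W$ edge to a member of $\Gamma_W(v)$. Let $\mathrm{hop}$ denote distance in this directed graph.

Each vertex $x$ draws an integer $X_x\ge0$ with $\Pr[X_x\ge i]=2^{-i}$. We compute, for every $v$, the vertex $x$ that maximizes $X_x-\mathrm{hop}(x,v)$, with ties broken by ID. W.h.p. this needs $O(\log n)$ propagation steps, each of which is one call to Lemma 8. Add all returned edges to $H$. One propagation step follows at most three edges of $H$. So $v$ is within distance $O(W\log n)$ of its maximizer in $H$.

Let $uv$ be an edge of weight $W$. Then $u\Rightarrow v$ and $v\Rightarrow u$. Condition on the identity of the maximizer at $v$ and on all other draws. By memorylessness, it wins by at least 3 with probability at least $1/8$. In that case it also wins at $u$. So $O(\log n)$ independent repetitions for each $W$ suffice. ∎

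### 5.3 Shortest Paths in Two Virtual Graphs

We define directed graphs $G_3$ and $G_5$, whose nodes are the vertices and the stars. Both contain *membership arcs* of weight $W$, in both directions, between $v$ and $\Gamma_W(v)$. In addition, each pair $(u,v)\in E_\Gamma$ of weight $W$ gives one *implicit arc*:

- in $G_3$, the arc $u\to\Gamma$ of weight $2W$;
- in $G_5$, the arc $\Gamma_W(u)\to\Gamma$ of weight $3W$.

If each star is identified with its center, then no arc is shorter than the distance in $G$ between its ends. Conversely, an edge of weight $W$ becomes a path of weight $3W$ in $G_3$, and of weight $5W$ in $G_5$. So on $V$ we have
$$d\le d_{G_3}\le3d,\qquad d\le d_{G_5}\le5d.\tag{8}$$
The graph $G_5$ is symmetric, so $d_{G_5}$ is a metric.

**Lemma 10.** *For $G'\in\{G_3,G_5\}$, there is a fast quantum $(1+\epsilon)$-approximation to MSSP in $G'$, with distances measured from the sources.*

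*Proof.* Let $H_0$ consist of the membership arcs and the implicit arcs arising from both orientations of the edges of $H$. Every arc $e$ of $G'$, of weight $w_e$, can be replaced by a path in $H_0$ of weight $O(w_e\log n)$.

Let $R=\Theta(\log^2n/\epsilon)$. Give each implicit arc *importance* 1. For $t=1,\dots,R$, do the following.

1. Each star draws $R$ independent incoming implicit arcs, with probability proportional to importance.
2. Compute the exact distances $d_t$ from $S$ in the graph formed by $H_0$ and these arcs.
3. Call an arc $e=(y,\Gamma)$ *violated* if $d_t(\Gamma)>d_t(y)+w_e$. Double the importance of every violated arc.

Importances are not stored. They can be computed from the earlier distances of the two ends, which we keep in the labels. To draw a sample, take a fresh shared random ordering of the pairs $(e,i)$ with $i\le2^R$. Lemma 8 finds, for each star, the first pair in which $i$ is at most the importance of $e$. So the procedure is fast.

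Fix a star $\Gamma$, the history, and the samples of the other stars. Let $d^-$ be the distances without the samples of $\Gamma$, and give $e=(y,\Gamma)$ the key $d^-(y)+w_e$. If $e$ is violated, then $d_t(y)<d_t(\Gamma)$, and hence $d_t(y)=d^-(y)$. The key of $e$ is then strictly smaller than all $R$ sampled keys. By symmetry, a fresh sample has this property with probability at most $1/(R+1)$.

So the total importance entering $\Gamma$ grows by a factor of at most $1+1/R$ per iteration, in expectation. W.h.p. it remains polynomial for every star. Each arc is therefore violated only $O(\log n)$ times.

Let $\bar d=\frac1R\sum_td_t$. Even a violated arc satisfies $d_t(\Gamma)\le d_t(y)+O(w_e\log n)$. Hence every arc $e=(y,y')$ satisfies
$$\bar d(y')\le\bar d(y)+\big(1+O(\log^2n/R)\big)w_e\le\bar d(y)+(1+\epsilon)w_e.$$
Summing along a shortest path gives $\min_td_t(v)\le\bar d(v)\le(1+\epsilon)\,d_{G'}(S,v)$. Return this minimum, together with a source that attains it. ∎

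*Proof of Theorem 2.* The claim for MSSP follows from Lemma 10 for $G_3$, from (8), and by rescaling $\epsilon$.

For clustering we use Sections 4 and 6 of [BIPP]. They give a $(3+\epsilon)$-approximation for FacLoc and a $(2+\epsilon)$-approximation for $p$Center. These algorithms access the metric only through polylogarithmically many calls to $(1+\epsilon')$-approximate MSSP, for a small constant $\epsilon'$. Their other steps are local computations and global counts or minima.

In their ApproximateMIS routine, we multiply the deletion threshold by $1+\epsilon'$. A chosen vertex then deletes every vertex that could have blocked it, however the distance errors vary between calls. This only rescales $\epsilon$.

Fix the stars once, and run these algorithms on the metric $d_{G_5}$ using Lemma 10. One more call assigns the clients. By (8), the approximation factors increase by a factor of at most $5+O(\epsilon)$. ∎

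## 6 Conclusions

Light-weight output does not allow $\tilde O(n/k^2)$-round facility location or $p$-median below factor 3, for $n^{\Omega(1)}\le k\le\sqrt n$. With quantum links and $n^{\Omega(1)}\le k\le n^{1/8}$, the factor 3 is the exact threshold for MSSP. In the same setting, the threshold for facility location lies between 3 and 15.

We have not settled the classical question for factors 3 and above, which include the facility location and $p$-median guarantees of [BIPP]. By Theorem 2, a negative answer for all constant factors must use a property of classical communication that quantum communication lacks. We also prove no lower bound for $p$-center and no upper bound for $p$-median. Finally, can the classical lower bound for MSSP be raised from $n/k^{7/4}$ to $n/k$?
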